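# A lower bound for the weighted bootstrap in ARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent data, suitable weights make the weighted bootstrap of a studentized estimator second-order correct. We prove a lower bound that limits what the choice of weights can achieve for the quasi-maximum likelihood estimator (QMLE) of an ARCH($q$) model. The process has finite variance and positive coefficients, and its innovations are continuous with all moments finite. The weights are nonnegative, independent of the data, and satisfy a fourth moment and a tail condition. Otherwise their joint law is arbitrary.

If the second moment $\gamma$ of the weights is below an explicit constant $\gamma_*$, the Kolmogorov error of the bootstrapped sandwich $t$ statistic is at least $\delta/\sqrt n$ with probability at least $\delta$, for some $\delta>0$. For each such innovation law, $\gamma_*$ is unbounded over ARCH models, so no finite $\gamma$ suffices for all orders. For smooth test functions we show that the residual bootstrap has error $o(n^{-1/2})$, and we construct weights whose error, for large $n$, is of order at most $\gamma^{-1/2}n^{-1/2}$.

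## 1 Introduction

We ask how accurate the weighted bootstrap of the QMLE can be made by choosing its weights well. A lower bound for GARCH models needs only a subfamily, and we use the ARCH processes.

**Definition 1.** Let $\eta_t$ $(t\in\mathbb Z)$ be i.i.d. with mean 0 and variance 1. An ARCH($q$) process with parameter $\theta_0=(\omega_0,\alpha_{01},\dots,\alpha_{0q})^T$ is the causal stationary solution of
$$X_t=\sigma_t(\theta_0)\eta_t,\qquad \sigma_t^2(\theta)=\theta^TY_t,\qquad Y_t=(1,X_{t-1}^2,\dots,X_{t-q}^2)^T .$$

Section 2 introduces the QMLE, its two usual variance estimators, and the coefficients that determine its second-order behaviour. The first-order theory is in Francq and Zakoïan (2004). Linton (1997) derived an asymptotic expansion for GARCH(1,1).

Section 3 contains the main results. Varga and Zempléni (2012) studied the bootstrap that multiplies the terms of the quasi-likelihood by random weights, which need not be independent or exchangeable. In their limit theorem the weights appear only through their second moment $\gamma$. Their simulations did not decide between this method and the residual bootstrap of Hall and Yao (2003). Mukherjee (2020) proved first-order validity for M-estimators with exchangeable weights.

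The freedom in the weights suggests tuning them for second-order accuracy, as can be done for independent data (Hall and Mammen, 1994; Barbe and Bertail, 1995). Other methods do give refinements in GARCH models. Jeong (2017) established one for the residual bootstrap. Corradi and Iglesias (2008) obtained one for a block bootstrap of the likelihood, following Andrews (2002), whose approach rescales the bootstrap statistic by a data-dependent factor.

The closest negative results known to us concern particular schemes. Davison and Hall (1993) and Götze and Künsch (1996) showed that second-order correctness of the block bootstrap depends on adapting the studentization to the blocks. We keep the statistic fixed and bound the error over all joint laws of the weights that satisfy W1–W3 below, including laws tailored to the true model. The parameter $\gamma$ turns out to control this bound.

Section 4 evaluates the bound in examples, and Section 5 concludes. All proofs are in the Appendix. They use test-function expansions for martingales in the spirit of Mykland (1992, 1993), the coupling coefficients of Wu (2005), and the product device of McLeish (1974).

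## 2 ARCH models

The following assumptions are in force throughout.

- **A1:** $\Theta\subset(0,\infty)^{q+1}$ is a compact box with $\theta_0$ in its interior.
- **A2:** $\sum_i\alpha_{0i}<1$.
- **A3:** All moments of $\eta_t$ are finite.
- **A4:** The distribution of $\eta_t$ has no atoms.

We observe $X_{1-q},\dots,X_n$ and write $\operatorname{av}$ for the average over $1\le t\le n$. The QMLE $\hat\theta_n$ minimizes $\operatorname{av}l_t(\theta)$ over $\Theta$, where
$$l_t(\theta)=X_t^2/\sigma_t^2(\theta)+\log\sigma_t^2(\theta).$$
Put
$$m^2=E\eta_t^4-1,\qquad z_t=(\eta_t^2-1)/m,\qquad d_t=Y_t/\sigma_t^2(\theta_0),\qquad J=E\,d_td_t^T .$$
The vector $d_t$ is bounded and $J$ is invertible.

Fix $c\ne0$. The limiting variance of $\sqrt n\,c^T(\hat\theta_n-\theta_0)$ is $m^2c^TJ^{-1}c$. Its sandwich and model-based estimators, evaluated at $\hat\theta_n$, are
$$
\begin{aligned}
V^S&=c^T(\operatorname{av}\nabla^2l_t)^{-1}\operatorname{av}(\nabla l_t\nabla l_t^T)(\operatorname{av}\nabla^2l_t)^{-1}c,\\
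V^M&=\operatorname{av}\big((X_t^2/\sigma_t^2-1)^2\big)\;c^T\big(\operatorname{av}(Y_tY_t^T/\sigma_t^4)\big)^{-1}c .
\end{aligned}\tag{1}
$$
With $V$ equal to either of them, let
$$T_n=\sqrt n\,c^T(\hat\theta_n-\theta_0)/\sqrt V .$$
Statistics are set to zero when they are undefined.

It is convenient to use orthonormal coordinates:
$$D_t=J^{-1/2}d_t,\qquad \bar c=\frac{J^{-1/2}c}{|J^{-1/2}c|},\qquad a_t=\bar c^TD_t,\qquad y_t=z_ta_t .$$
The martingale differences $y_t$ are the standardized influence values of $c^T\hat\theta_n$.

**Definition 2.** Let
$$b_0=-\tfrac12Ey_0^3,\qquad b_k=E\big[z_0a_k\big(\tfrac12a_0a_k-D_0^TD_k\big)\big]\quad(k\ge1),$$
$$B=\sum_{k\ge0}b_k,\qquad \gamma_*=1+\frac{B^2}{b_0^2+\frac12\sum_{k\ge1}b_k^2},$$
with $\gamma_*=1$ if $B=0$.

The $b_k$ decay geometrically. For $V=V^S$, the location term in the expansion of $T_n$ is $B/\sqrt n$, and $b_k$ is the contribution of lag $k$.

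## 3 Bootstrap methods

### 3.1 Weighted bootstrap

A *scheme* consists of weights $\tau_{n1},\dots,\tau_{nn}$ and a possibly random normalizer $\nu_n>0$. Replacing every average in Section 2 by the weighted average $n^{-1}\sum_t\tau_{nt}(\cdot)$ gives $\hat\theta_n^*$ and $V^*$. The bootstrap statistic and its error are
$$T_n^*=\frac{\sqrt n\,c^T(\hat\theta_n^*-\hat\theta_n)}{\nu_n\sqrt{V^*}},\qquad
\Delta_n=\sup_v\big|P^*(T_n^*\le v)-P(T_n\le v)\big| ,$$
where $P^*$ and $E^*$ are conditional on the process. Usually $\nu_n$ is the theoretical or the empirical standard deviation of the weights.

Rescaling the weights does not change $\hat\theta_n^*$, so we let them sum to $n$. Write $x_t=(\tau_{nt}-1)/(\nu_n\sqrt n)$. For given constants $\gamma$ and $K$ we assume:

- **W1:** The scheme is independent of the process, $\tau_{nt}\ge0$, and $\sum_t\tau_{nt}=n$.
- **W2:** $n^{-1}\sum_tE\tau_{nt}^2\le\gamma$.
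- **W3:** $E\sum_tx_t^4\le K/n$ and $P(\sum_tx_t^2>K)\le K/n$.

W2 corresponds to condition B5 of Varga and Zempléni (2012). W3 is a quantitative condition that takes the place of their B3 and B6. Multinomial weights and normalized exponential weights satisfy W1–W3 with $\gamma=2$ and $\nu_n=1$. The conditions also allow block weights, nonstationary weights, and mixtures of different schemes.

Let $\mathcal T$ be the class of real functions $f(v)=\int\hat f(u)e^{iuv}du$ with $\hat f$ smooth and compactly supported. We call a sequence of schemes *weakly second-order correct* if
$$\sqrt n\,\{E^*f(T_n^*)-Ef(T_n)\}\xrightarrow{\;p\;}0\qquad\text{for all }f\in\mathcal T. \tag{2}$$
The usual requirement $\sqrt n\,\Delta_n\xrightarrow{p}0$ implies (2), because the difference in braces is at most $\Delta_n\int|f'|$ in absolute value.

**Theorem 1.** *Assume A1–A4 and fix $c$, $\gamma$ and $K$. Consider the schemes satisfying W1–W3 in one of the following cases.*

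- *(a) $V=V^S$ and $\gamma<\gamma_*$.*
- *(b) $V=V^S$, $B\ne b_0$ and $\nu_n=1$. If $b_0=0$, any nonrandom $\nu_n$ is allowed.*
- *(c) $V=V^M$ and $c$ is not parallel to $J\theta_0$.*

*Then there are $\delta>0$ and $n_0$ such that, for every $n\ge n_0$ and every such scheme,*
$$P\big(\Delta_n\ge\delta/\sqrt n\big)\ge\delta .$$
*Moreover, no sequence of such schemes satisfies (2), even along a subsequence.*

All coordinates of $J\theta_0=Ed_t$ are positive. Case (c) therefore covers every single parameter of every model, for every $\gamma$.

Case (a) comes from two conflicting requirements. Serial correlation in the weights brings the sample autocorrelations of the scores into the bootstrap variance, and these are noise of size $n^{-1/2}$. So the average spectrum of the standardized weights must be flat. On the other hand, the bootstrap can reproduce $b_k$ only through products of weights at lag $k$. The Cauchy–Schwarz inequality in the frequency domain shows that meeting both requirements forces $\gamma\ge\gamma_*$.

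The next construction shows that, in the sense of (2), a large $\gamma$ does help. Fix an integer $\ell\ge2$ and choose at random between two schemes.

1. With probability $1-1/\ell$, draw $x$ uniformly from the unit sphere of the hyperplane $\sum_tx_t=0$. Put $\nu_n=1/n$ and $\tau_{nt}=1+x_t/\sqrt n$.
2. With probability $1/\ell$, cut $\{1,\dots,n\}$ into consecutive blocks of length $\ell$, the last one possibly shorter. Independently for each block, let $\pi_t$ equal $\ell^2$ throughout the block with probability $1/(\ell^2+1)$, and 0 otherwise. Put $\nu_n=\ell^3/(\ell^2+1)$ and $\tau_{nt}=1+\pi_t-\operatorname{av}\pi_t$. On the exponentially unlikely event $\operatorname{av}\pi_t>1$, use $\tau_{nt}\equiv1$ instead.

This is a randomized form of the interpolation between a resampling distribution and the normal law used by Booth and Hall (1993) and Bertail (1997).

**Theorem 2.** *For $n\ge\ell$ this scheme satisfies W1–W3 with $\gamma=\ell+1$ and some $K=K(\ell)$. Under A1–A4, with $V=V^S$, for every $f\in\mathcal T$ and $\delta>0$,*
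$$\limsup_{n\to\infty}P\big(\sqrt n\,|E^*f(T_n^*)-Ef(T_n)|>\delta\big)\le\frac{C}{\delta\sqrt\ell},$$
*where $C$ depends only on the model, $c$ and $f$.*

### 3.2 Residual bootstrap

Standardize the residuals $X_t/\sigma_t(\hat\theta_n)$ to have mean 0 and variance 1. Generate a stationary ARCH($q$) process with parameter $\hat\theta_n$ and innovations drawn from these residuals. Almost surely this is possible for all large $n$. Let $T_n^R$ be the statistic $T_n$ of the new process, centred at $\hat\theta_n$.

**Theorem 3.** *Under A1–A4, for either variance estimator and every $f\in\mathcal T$,*
$$\sqrt n\,\{E^*f(T_n^R)-Ef(T_n)\}\to0\qquad\text{a.s.}$$

This is a test-function counterpart of the refinement in Jeong (2017). We include it so that the two bootstraps are compared under the same assumptions and by the same criterion.

## 4 Examples

The first example concerns the persistence $\sum_i\alpha_{0i}$. The second covers every ARCH(1) model satisfying our assumptions.

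**Theorem 4.** *Assume A1–A4.*

*(a) Fix $q$ and the innovation law, and let $\mu_3=Ez_0^3$. Take $\theta_0=(1,\alpha,\dots,\alpha)^T$ and $c=(0,1,\dots,1)^T$. As $\alpha\downarrow0$, the sequence $(b_k)$ converges in $\ell^1$ to the sequence*
$$b_0^\circ=-\frac{\mu_3^2}{2\sqrt q},\qquad b_k^\circ=-\frac{k/q+\mathbf 1\{2k\le q\}}{\sqrt q}\quad(1\le k\le q),\qquad b_k^\circ=0\quad(k>q).$$
*In particular,*
$$\lim_{\alpha\downarrow0}\gamma_*\ge1+\frac{q}{9/8+\mu_3^4/(4q)} .$$

*(b) If $q=1$, then $B\ne b_0$ for all $c$ outside at most three lines through the origin.*

Combining part (a) with Theorem 1(a) gives the following.

**Corollary.** *For every innovation law satisfying A3–A4 and every $\gamma<\infty$, there is an ARCH model in which no sequence of schemes satisfying W1–W3, with any fixed $K$, is second-order correct for the sandwich $t$ statistic of the persistence. This holds even in the weak sense (2).*

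For Gaussian innovations $\mu_3^2=8$, which gives Table 1. Already for $q=1$ and small $\alpha$, Theorem 1(a) rules out every scheme with the second moment $\gamma=2$ of the ordinary bootstrap.

| $q$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| $\lim_{\alpha\downarrow0}\gamma_*$ | 2.52 | 3.40 | 5.33 | 10.59 | 22.96 |

*Table 1: The second moment necessary for second-order correctness in Theorem 4(a), with Gaussian innovations.*

Part (b) applies to the Gaussian model with $\omega_0=1$ and $\alpha_0=0.5$ simulated by Varga and Zempléni (2012). In that model, with $V=V^S$, multinomial and exponential weights with $\nu_n=1$ fail (2) in all but at most three directions $c$. The residual bootstrap satisfies it in every direction.

## 5 Conclusions

Under A1–A4 and W1–W3, the first-order theory of the weighted bootstrap cannot be upgraded to second order throughout the ARCH family by changing the weights. With the model-based variance, this fails for each parameter of each model. With the sandwich variance it requires $\gamma\ge\gamma_*$, and $\gamma_*$ can grow linearly with the order. For studentized statistics and the criterion (2), this decides the comparison in favour of the residual bootstrap.

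The lower bound concerns the bootstrap distribution, not unconditional coverage probabilities. It does not apply to data-dependent normalizers or to variance estimators adapted to blocks. Theorems 2 and 3 are proved for smooth test functions only, and we do not claim that $\gamma>\gamma_*$ is sufficient.

## 6 Appendix

The constants $C$ and $\lambda\in(0,1)$ may change from line to line. Let $\mathcal F_t=\sigma(\eta_s:s\le t)$. Let $\Phi_s(f)$ be the mean of $f$ under $N(0,s^2)$, and put $\Phi=\Phi_1$.

For a scheme, write $\nu=\nu_n$ and $\rho_k=\sum_tx_tx_{t+k}$, so that $\rho_0=|x|^2$. By W1 and W2,
$$\sum_tx_t=0,\qquad E\,\nu^2|x|^2\le\gamma-1. \tag{3}$$
Resetting all weights to 1 on the event $|x|^2>K$ preserves W1–W3 and changes the bootstrap law by at most $K/n$ in total variation. We therefore assume $|x|^2\le K$.

Successive conditioning and A4 give the following fact, which also shows that $J$ is invertible.

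**(P)** Given $\mathcal F_t$, the vector $(X_{t+1}^2,\dots,X_{t+j}^2)$ lies in the zero set of a nonzero polynomial with probability zero.

### 6.1 Auxiliary results

Let $Z_t$ be a fixed function of $(\eta_t,\eta_{t-1},\dots)$, and let $Z_t'$ result from replacing $\eta_0$ by an independent copy. Call $Z$ *regular* if, for every $p\ge2$, we have $\|Z_0\|_p<\infty$ and $\|Z_k-Z_k'\|_p\le C\lambda^k$, with constants depending on $p$. Sums, products, lags and conditional expectations $E(Z_{t+k}\mid\mathcal F_t)$ of regular processes are regular.

For $k\ge1$,
$$E|X_k^2-X_k'^2|\le\sum_i\alpha_{0i}E|X_{k-i}^2-X_{k-i}'^2|,$$
so these differences decay geometrically. Since $d_t$ is a bounded Lipschitz function of $Y_t$, it is regular, and so are its smooth functions.

Let $P_s=E(\cdot\mid\mathcal F_s)-E(\cdot\mid\mathcal F_{s-1})$. Then $\|P_0Z_k\|_p\le\|Z_k-Z_k'\|_p$. If $Z$ is regular and centred, the decomposition $Z_t=\sum_kP_{t-k}Z_t$ and Burkholder's inequality give
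$$\|E(Z_t\mid\mathcal F_s)\|_p\le C\lambda^{t-s},\qquad \Big\|\sum_tw_tZ_t\Big\|_p\le C\Big(\sum_tw_t^2\Big)^{1/2}. \tag{4}$$
If $\tilde Z$ is also regular and $r\le s\le t$, then
$$\|E(\tilde Z_sZ_t\mid\mathcal F_r)-E\tilde Z_sZ_t\|_p\le C\lambda^{t-r}. \tag{5}$$
Indeed, conditioning on $\mathcal F_s$ bounds the left side by $C\lambda^{t-s}$, and summing the projections $P_j$, $j\le r$, bounds it by $C\lambda^{s-r}$. The geometric mean of the two bounds gives (5).

**Lemma 1.** *Let $g_t$ be a regular vector martingale difference sequence. Let $w_1,\dots,w_n$ be nonrandom vectors, $A_j=\sum_t|w_t|^j$, and $M=\sum_tw_t^Tg_t$. If $A_2\le R$, then $|EM^3|\le CA_3\le CA_4^{1/2}$ and*
$$Ee^{iM}=e^{-EM^2/2}\big(1-\tfrac i6EM^3\big)+O(A_4).$$
*The constants depend only on $R$ and the regularity constants.*

**Proof.** Put $\xi_t=w_t^Tg_t$, $v_t=E\xi_t^2$ and $M_t=\sum_{s\le t}\xi_s$. For any centred variable $\zeta$, telescoping gives
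$$E(e^{iM_{t-1}}\zeta)=\sum_{s<t}E\big[e^{iM_{s-1}}(e^{i\xi_s}-1)E(\zeta\mid\mathcal F_s)\big]. \tag{6}$$
Take $\zeta=Z_t$, with $Z$ regular and centred. By (4), the sum is $O(\sum_{s<t}\lambda^{t-s}|w_s|)$.

To refine this bound, make three replacements in its $s$th term.

- Replace $e^{i\xi_s}-1$ by $i\xi_s$. The error is $O(|w_s|^2\lambda^{t-s})$.
- Replace $E(e^{iM_{s-1}}\xi_sZ_t)$ by $Ee^{iM_{s-1}}E(\xi_sZ_t)$. By (5) and (6), the error is $O(|w_s|\sum_{r<s}|w_r|\lambda^{t-r})$.
- Replace $Ee^{iM_{s-1}}$ by $Ee^{iM_{t-1}}$. The error is $O(|w_s|\lambda^{t-s}\sum_{s\le r<t}|w_r|)$.

Thus
$$E(e^{iM_{t-1}}Z_t)=i\,Ee^{iM_{t-1}}E(M_{t-1}Z_t)+O\Big(\sum_{s<t}\lambda^{t-s}|w_s|^2\Big).$$

Now let $p_t=\exp(-\frac12\sum_{s>t}v_s)$. Then
$$Ee^{iM}-e^{-EM^2/2}=\sum_tp_tE\big[e^{iM_{t-1}}(e^{i\xi_t}-e^{-v_t/2})\big].$$
Expand the last factor to third order. The linear term has expectation zero. Apply the refined estimate to $\xi_t^2-v_t$ and the crude one to $\xi_t^3-E\xi_t^3$. By Hölder's inequality the errors sum to $O(A_4)$, so the right side equals
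$$-\tfrac i6\sum_tp_t\,Ee^{iM_{t-1}}\,k_t+O(A_4),\qquad k_t=E\xi_t^3+3E(M_{t-1}\xi_t^2).$$
Here $\sum k_t=EM^3$ and $\sum|k_t|\le CA_3$. The same identity for the partial sums gives
$$p_tEe^{iM_{t-1}}=e^{-EM^2/2}+O(A_3+|w_t|^2).$$
Finally $A_3^2\le A_2A_4$ and $|w_t|^2\le A_4^{1/2}$, which completes the proof. $\square$

We use the following consequence.

**(G)** Consider finitely many sums $\sum_tw_tZ_t$ of centred regular processes, with $A_2$ bounded and $A_4\to0$. The expectation of a continuous function of these sums, of polynomial growth, differs by $o(1)$ from its value for Gaussian variables with the same covariances.

To see this, omit the terms $P_{t-k}Z_t$ with $k>k_0$, which changes a sum by $O(\lambda^{k_0})$ in $L^2$. What remains is covered by Lemma 1 with $g_s=(P_sZ_{s+k})_{k\le k_0}$. The Cramér–Wold device and the moment bound (4) give (G).

For a regular process $Z$, define
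$$W(Z)=n^{-1/2}\sum_t(Z_t-EZ_t),\qquad W^*(Z)=\sum_tx_t(Z_t-EZ_t),\qquad L=W^*(y).$$
Let $\Pi$ be the $L^2$ projection onto the span of the coordinates of $D_t$, applied coordinatewise. Since $\theta_0^Td_t=1$, we have $\Pi1=1$. Suppressing the time index, put
$$N=aD+2mz(I-\Pi)(aD),$$
$$U^S=y^2-2\bar c^TN,\qquad U^M=z^2-a^2+2mz\big(\Pi(a^2)-1\big).$$
Let $U$ be $U^S$ or $U^M$ according to the choice of $V$, and set
$$
\begin{aligned}
Q(W)&=-W(N)^TW(zD)-\tfrac12W(y)W(U),\\
\Lambda(W,W^*)&=-W(N)^TW^*(zD)-W^*(N)^TW(zD)-\tfrac12W^*(y)W(U).
\end{aligned}
$$

**Lemma 2.** *For $f\in\mathcal T$, with remainders that are $O(1/n)$ in $L^1$,*
$$
\begin{aligned}
f(T_n)&=f(W(y))+n^{-1/2}f'(W(y))\,Q(W)+O(1/n),\\
f(T_n^*)&=f(L)+n^{-1/2}f'(L)\{\nu Q(W^*)+\Lambda(W,W^*)\}+O(1/n).
\end{aligned}
$$

**Proof.**

**(I.) The statistics are smooth functionals.** Subtracting $\log\sigma_t^2(\theta_0)$ turns $l_t(\theta)$ into $\eta_t^2/(\theta^Td_t)+\log(\theta^Td_t)$. Let $\mathbf Z_t(\theta)$ collect this function and the entries of $\nabla l_t\nabla l_t^T$, $(X_t^2/\sigma_t^2-1)^2$ and $Y_tY_t^T/\sigma_t^4$.

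By A1, $\theta^Td_t$ lies between two positive constants. Hence $\mathbf Z_t(\theta)$ and each of its $\theta$-derivatives are regular, uniformly in $\theta$. Let $\|W\|$ and $\|W^*\|$ denote the $C^5(\Theta)$ norms of $W(\mathbf Z)$ and $W^*(\mathbf Z)$. By (4), Minkowski's inequality and Sobolev embedding, their $L^p$ norms given the scheme are $O(1)$ and $O(|x|)$ respectively.

The first coordinate of $E\mathbf Z$ has its unique minimum at $\theta_0$, with Hessian $J$. By the implicit function theorem, the minimizer and the estimators (1) are $C^3$ functionals of the average of $\mathbf Z_t$ in a $C^5$ neighbourhood of $E\mathbf Z$, with bounded derivatives.

**(II.) The derivatives.** Write that average as $E\mathbf Z+\mu$, and let $\mu(Z)$ be the corresponding deviation for a component $Z$. Put $\psi=J^{1/2}(\theta-\theta_0)$, $v=\psi^TD$ and $\varepsilon=mz$. Then
$$-\nabla_\psi l=\frac{\varepsilon-v}{(1+v)^2}D=\{\varepsilon-(1+2\varepsilon)v+(2+3\varepsilon)v^2+\dots\}D .$$
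With $\psi$ held fixed inside expectations, the estimating equation gives
$$\psi=\mu(\varepsilon D)-\mu\big((1+2\varepsilon)DD^T\big)\psi+2E(v^2D)+O(\|\mu\|^3).$$
Substituting $\psi=m\mu(zD)+O(\|\mu\|^2)$ on the right yields
$$\frac{c^T(\theta-\theta_0)}{m(c^TJ^{-1}c)^{1/2}}=\frac{\bar c^T\psi}m=\mu(y)-\mu(N)^T\mu(zD)+O(\|\mu\|^3).$$

In these coordinates, up to $O(\|\mu\|^2)$, the Hessian and the outer product in $V^S$ are
$$I+\mu((1+2\varepsilon)DD^T)-4E(vDD^T),\qquad m^2\{I+\mu(z^2DD^T)-4E(vDD^T)\}.$$
The two averages in $V^M$ are
$$m^2\{1+\mu(z^2)-2Ev\},\qquad I+\mu(DD^T)-2E(vDD^T).$$
In both cases it follows that $V/(m^2c^TJ^{-1}c)=1+\mu(U)+O(\|\mu\|^2)$.

**(III.) The remainder.** The ordinary and weighted averages correspond to $\mu=W/\sqrt n$ and $\mu=(W+\nu W^*)/\sqrt n$. Put $R=\|W\|+\nu\|W^*\|$. If $R/\sqrt n$ is below a small constant, integrating the derivative of the minimizer along the segment between these two points gives
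$$T_n^*=L+n^{-1/2}\{\nu Q(W^*)+\Lambda(W,W^*)\}+O(\|W^*\|R^2/n).$$
The term in braces is $O(\|W^*\|R)$. So the remainder in the lemma is at most $C(1+\|W^*\|^2)R^2/n$. This bound also holds when $R/\sqrt n$ exceeds the small constant, because $f$ and $f'$ are bounded. Its expectation is $O(1/n)$ by (3). The same argument applies to $T_n$. $\square$

We next record some covariances. For a regular martingale difference sequence $g$, given the scheme,
$$E[W^*(g)W^*(Z)]=\sum_{k\ge0}\rho_kE(g_0Z_k).$$
Let $\Gamma(Z)=\sum_{k\ge0}\rho_kE(y_0Z_k)$ be the covariance of $W^*(Z)$ with $L$. From
$$E(z_0N_0D_0^T)=0,\qquad E(N_k\mid\mathcal F_{k-1})=a_kD_k,\qquad E(U_k^S\mid\mathcal F_{k-1})=-a_k^2$$
we obtain
$$\Gamma(y)=\rho_0,\qquad\Gamma(zD)=\rho_0\bar c,\qquad\Gamma(N)=\sum_{k\ge1}\rho_kE(y_0a_kD_k). \tag{7}$$
When $V=V^S$ we also obtain, given the scheme,
$$EQ(W^*)=\sum_{k\ge0}\rho_kb_k,\qquad Q(\Gamma)=-\tfrac12\rho_0\sum_{k\ge0}\rho_kE(y_0y_k^2). \tag{8}$$
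For Gaussian variables with these covariances, integration by parts gives
$$E[f'(L)Q(W^*)]=\Phi_{|x|}(f')\,EQ(W^*)+\Phi_{|x|}(f''')\,Q(\Gamma),\qquad E[f'(L)W^*]=\Phi_{|x|}(f'')\,\Gamma. \tag{9}$$
Finally put $\langle Z,g\rangle=\sum_{k\ge0}E(g_0Z_k)$ and $h_k=(I-\Pi)(a_0y_{-k})$, where $\Pi$ refers to $D_0$.

**Lemma 3.** *Let $f\in\mathcal T$. In (ii) and (iii), assume that $|x|\to1$ in probability.*

*(i) The limit $\mathcal E(f)=\lim\sqrt n\{Ef(T_n)-\Phi(f)\}$ exists. For $V=V^S$,*
$$\mathcal E(f)=B\,\Phi(f')-\tfrac13Ey_0^3\,\Phi(f''').$$

*(ii) If $V=V^S$, $f$ is odd and $\Phi(f''')=0$, then*
$$\sqrt n\,Ef(T_n^*)=\Phi(f')\sum_{k\ge0}b_kE(\nu\rho_k)+o(1).$$

*(iii) If $g$ is a real regular martingale difference sequence and $G=W(g)$, then*
$$\sqrt n\operatorname{Cov}\big(f(T_n^*),e^{iG}\big)=\tfrac i2e^{-Eg_0^2/2}\Phi(f'')\Big\{\langle U^S-U,g\rangle+2\sum_{k\ge1}E\rho_k\,E(g_0z_0h_k)\Big\}+o(1).$$

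Here $\operatorname{Cov}(A,A')=EAA'-EA\,EA'$, without conjugation.

**Proof.** We apply Lemma 2 and condition on the scheme. Lemma 1 gives
$$Ef(L)=\Phi_{|x|}(f)+\tfrac16EL^3\,\Phi_{|x|}(f''')+O\Big(\sum_tx_t^4\Big). \tag{10}$$

**(i)** Formulas (7)–(10) do not use $\sum x_t=0$. They apply to $W$ with $x_t=n^{-1/2}$ and $\rho_k=(1-k/n)_+$. In that case
$$\sqrt n\,EL^3\to Ey_0^3+3\sum_{k\ge1}E(y_0y_k^2).$$
Together with (G), this proves (i).

In (ii) and (iii), $\sum x_t^4\to0$ in probability and $\nu$ is tight, so (G) applies conditionally. The conditional terms of order $n^{-1/2}$ have coefficients bounded by $C\{1+\nu|x|+(n\sum x_t^4)^{1/2}\}$, which is bounded in $L^2$. We may therefore take their limits in probability and then average over the scheme.

**(ii)** We have $\Phi_{|x|}(f)=0$ and $\Phi_{|x|}(f''')\to0$. The claim follows from (8)–(10).

**(iii)** Apply Lemma 1 to $uL+G$, $uL$ and $G$. Since $E(LG)=0$ by (3),
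$$\operatorname{Cov}(e^{iuL},e^{iG})=-\tfrac i2e^{-(u^2|x|^2+Eg_0^2)/2}\{u^2E(L^2G)+uE(LG^2)\}+O\Big(\sum_tx_t^4+\frac1n\Big).$$
By (4), $E[y_t(\sum_sg_s)^2]$ is a constant plus $O(\lambda^t+\lambda^{n-t})$. Hence $E(LG^2)=O(1/n)$, again by (3). The martingale property gives
$$\sqrt n\,E(L^2G)=\rho_0\langle y^2,g\rangle+2\sum_{k\ge1}\rho_kE(y_{-k}y_0g_0)+O(\max_tx_t^2). \tag{11}$$
So $f(L)$ contributes the expression (11) to the braces in (iii).

For the same reason, $\operatorname{Cov}(W(Z),W^*(\tilde Z))=O(n^{-1/2})$ for regular $Z$ and $\tilde Z$. By (G), $W$ and $W^*$ are asymptotically independent. The term $\nu Q(W^*)$ therefore contributes nothing.

For the remaining term we use (9) and $E[W(Z)e^{iG}]\to ie^{-Eg_0^2/2}\langle Z,g\rangle$. By (7), its contribution to the braces is
$$2\Lambda(\langle\cdot,g\rangle,\Gamma)=-\rho_0\langle2\bar c^TN+U,g\rangle-2\sum_{k\ge1}\rho_kE\big[g_0z_0\Pi(a_0y_{-k})\big].$$
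Adding this to (11) proves (iii). $\square$

The last lemma lets us take expectations in (2).

**Lemma 4.** *If (2) holds along a subsequence, then the convergence along that subsequence also holds in $L^1$.*

**Proof.** We may assume that $f$ is even or odd. Put $F=E^*f(L)$. The coefficient of $n^{-1/2}$ in Lemma 2 is bounded in $L^2$. Hence $\sqrt n\{F-Ef(T_n)\}$ is tight, and it suffices to prove that it is bounded in $L^2$.

Let $x'$ be an independent copy of $x$, and define
$$H_j=E\big[\Phi_{|x|}(f^{(j)})\,x^{\otimes j}\big],\qquad \Psi^2=E(x^Tx')^2 .$$
The Euclidean norm of the tensor $H_j$ satisfies
$$|H_j|^2=E\big[\Phi_{|x|}(f^{(j)})\Phi_{|x'|}(f^{(j)})(x^Tx')^j\big].$$
Since $\hat f$ has compact support and $|x|^2\le K$, we get $|H_j|\le C^j\Psi$ for $j\ge2$.

**(I.) The variance.** We have $EF^2=E[f(L)f(L')]$, where $L'=\sum x_t'y_t$. Apply Lemma 1 to $uL+u'L'$ and integrate against $\hat f(u)\hat f(u')$. This product is even in $(u,u')$, so the cubic term cancels. Thus $EF^2$ differs by $O(1/n)$ from its value for i.i.d. standard normal $y_t$.

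By (10), the same is true of $(EF)^2$. The Hermite expansion of a Gaussian covariance then gives
$$\operatorname{Var}F=\sum_{j\ge1}\frac{|H_j|^2}{j!}+O(1/n). \tag{12}$$

**(II.) The fourth moment.** For $u$ in the support of $\hat f$, put $R_u=\prod_t(1+iux_ty_t)$. Since $|y_t|\le C|z_t|$,
$$E|R_u|^8\le\prod_tE(1+Cx_t^2z_t^2)^4\le C$$
for fixed $x$. For all real $v$ we have $\log(1+iv)=iv+v^2/2+O(|v|^3)$, and this logarithm has nonnegative real part. The exponential is 1-Lipschitz on the left half-plane, so
$$\big|e^{iuL}-e^{-u^2|x|^2/2}R_u\big|\le C|R_u|\Big(\Big|\sum_tx_t^2(y_t^2-1)\Big|+\sum_t|x_ty_t|^3\Big).$$
By (4), the right side has $L^4$ norm $O((\sum x_t^4)^{1/2})$. Expand the product and integrate over $u$ and $x$. Up to a constant and an error $O(n^{-1/2})$ in $L^4$, this represents $F$ as
$$\sum_{j\ge1}\ \sum_{t_1<\dots<t_j}H_j(t_1,\dots,t_j)\,y_{t_1}\cdots y_{t_j}.$$

For predictable $S_t$, Burkholder's inequality and $|y_t|\le C|z_t|$ give $\|\sum S_ty_t\|_4^2\le C\sum\|S_t\|_4^2$. Iterating, the $j$th term has $L^4$ norm at most $C^j|H_j|/\sqrt{j!}$. Therefore
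$$\|F-EF\|_4\le C\big(|H_1|+\Psi+n^{-1/2}\big). \tag{13}$$

**(III.) Conclusion.** Fix a nonzero smooth function $\chi\ge0$ supported in $[1,2]$. First take $f=f_0$, where
$$f_0(v)=\int\chi(u)\cos(uv)\,du .$$
Then $\Phi_{|x|}(f_0'')\le-1/C$, so $\Psi\le C|H_2|$. By (12) and (13),
$$\|F-EF\|_4\le C\{(\operatorname{Var}F)^{1/2}+n^{-1/2}\}. \tag{14}$$

Suppose that $n\operatorname{Var}F\to\infty$ along a subsequence. The standardized version of $F$ then has variance 1 and a bounded fourth moment. By tightness it differs from a constant by $o_P(1)$, which is impossible. Hence $\operatorname{Var}F=O(1/n)$, and consequently $\Psi=O(n^{-1/2})$.

With this bound on $\Psi$, (12) and (13) give (14) for every even or odd $f\in\mathcal T$. As before, $\operatorname{Var}F=O(1/n)$. Tightness now gives $EF-Ef(T_n)=O(n^{-1/2})$. $\square$

### 6.2 Proofs of the theorems

**Proof of Theorem 1.** If the first assertion fails, there is a subsequence of schemes with $\sqrt n\,\Delta_n\xrightarrow{p}0$. It therefore suffices to derive a contradiction from (2) along a subsequence.

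**(I.) A necessary identity.** By Lemma 4, (2) holds in $L^1$. Lemma 2 and (10) give $E\Phi_{|x|}(f)\to\Phi(f)$ for all $f\in\mathcal T$. Every limit law of $|x|^2$ thus has the Laplace transform of the constant 1. So $|x|\to1$ in probability, and Lemma 3 applies.

Pass to a further subsequence on which $E\rho_k\to r_k$ for every $k$. Then $r_0=1$ and $|r_k|\le1$. Since $G$ depends only on the process,
$$\operatorname{Cov}(f_0(T_n^*),e^{iG})=\operatorname{Cov}\big(E^*f_0(T_n^*)-Ef_0(T_n),e^{iG}\big)=o(n^{-1/2}).$$
As $\Phi(f_0'')\ne0$, Lemma 3(iii) shows that
$$\langle U^S-U,g\rangle+2\sum_{k\ge1}r_kE(g_0z_0h_k)=0 \tag{15}$$
for every regular martingale difference sequence $g$.

**(II.) Case (c).** Put $\zeta_t=z_t^2-1-(Ez_0^3)z_t$ and $g_t=\zeta_t(a_t^2-1)$. Then $E\zeta_t=E\zeta_tz_t=0$, so the series in (15) vanishes. Also
$$U_t^S-U_t^M=(z_t^2-1)(a_t^2-1)-1+z_t\cdot(\text{a function of }D_t).$$
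Hence (15) reduces to $E\zeta_0^2\operatorname{Var}(a_0^2)=0$. The first factor is positive by A4.

Write $a_t=u^TY_t/\theta_0^TY_t$, where $u\ne0$ is proportional to $J^{-1}c$. By (P), $a_0^2$ is constant only if $u$ is parallel to $\theta_0$. This contradicts the assumption of case (c).

From now on $V=V^S$.

**(III.) The limiting autocorrelations vanish.** Taking $g_0=z_0h_j$ in (15) gives
$$\sum_{k\ge1}r_kE(h_jh_k)=0\qquad(j\ge1).$$
By (4) and (5),
$$E(h_jh_k)=E(a_0^2y_{-j}y_{-k})-E(a_0y_{-j}D_0)^TE(a_0y_{-k}D_0)=\mathbf 1\{j=k\}+O(\lambda^{\max(j,k)}).$$
It follows that $\sum|r_j|<\infty$. Multiplying the $j$th equation by $r_j$ and summing gives $\sum_{k\ge1}r_kh_k=0$ a.s. In other words, for some nonrandom vector $v$,
$$(u^TY_0)\sum_{k\ge1}r_ky_{-k}=v^TY_0\qquad\text{a.s.} \tag{16}$$
Index the coordinates of $u$ and $v$ from 0, and set them to zero beyond $q$.

Suppose that $j\ge1$ is the least index with $r_j\ne0$. Given $\mathcal F_{-j-1}$, the series in (16) is an affine function of $X_{-j}^2$, with slope
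$$\frac{r_j\,u^TY_{-j}}{m(\theta_0^TY_{-j})^2}\ne0\qquad\text{a.s.}$$
By (P), (16) is a polynomial identity in $X_{-j}^2,\dots,X_{-1}^2$. Its right side has degree at most one, so $u_1=\dots=u_j=0$. Comparing the coefficients of $X_{-j}^2$ gives
$$r_j(u^TY_{-j})(u^TY_0)=m\,v_j(\theta_0^TY_{-j})^2 .$$
By (P), this is a polynomial identity in $X_{-j-1}^2,\dots,X_{-j-q}^2$. The left side is nonzero and has degree at most one in $X_{-j-q}^2$. The right side is zero or has degree two in that variable, since $\alpha_{0q}>0$. This contradiction proves that $r_k=0$ for all $k\ge1$.

**(IV.) The location term must be matched.** Let
$$f_1(v)=\int(s^2-\kappa)\chi(s)\sin(sv)\,ds,$$
where $\kappa$ is chosen so that $\int s^3(s^2-\kappa)\chi(s)e^{-s^2/2}ds=0$. Then $f_1$ is odd and $\Phi(f_1''')=0$. Moreover $\Phi(f_1')\ne0$, since otherwise $\int s(s^2-\kappa)^2\chi(s)e^{-s^2/2}ds$ would vanish. Taking expectations in (2) and using Lemma 3(i) and (ii), we get
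$$\sum_{k\ge0}b_kE(\nu\rho_k)\to B. \tag{17}$$

**(V.) Case (b).** A nonrandom $\nu$ is bounded by (3), because $E|x|^2\to1$. Step (III.) and (17) give $\nu b_0\to B$. This contradicts $B\ne b_0$, both when $\nu=1$ and when $b_0=0$.

**(VI.) Case (a).** On $[-\pi,\pi]$ define
$$b(\phi)=\sum_{k\ge0}b_k\cos k\phi,\qquad I_n(\phi)=\frac1{2\pi}\Big|\sum_tx_te^{it\phi}\Big|^2 .$$
Then $\rho_k=\int\cos(k\phi)I_n(\phi)\,d\phi$. By the Cauchy–Schwarz inequality and (3),
$$\Big(\sum_{k\ge0}b_kE(\nu\rho_k)\Big)^2=\Big(E\int\nu\,b\,I_n\Big)^2\le E(\nu^2|x|^2)\int b^2\,EI_n\le(\gamma-1)\int b^2\,EI_n .$$
By (III.), the measures $EI_n(\phi)\,d\phi$ converge weakly to the uniform probability measure on the circle. Since $b$ is continuous, (17) and Parseval's identity give
$$B^2\le(\gamma-1)\Big(b_0^2+\tfrac12\sum_{k\ge1}b_k^2\Big).$$
Together with $\gamma\ge1$, this gives $\gamma\ge\gamma_*$, a contradiction. $\square$

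**Proof of Theorem 2.** In the first branch $|x|=1$ and $E\sum x_t^4=O(1/n)$. In the second, $\sqrt n\,x_t$ is bounded, $E|x|^2\le1$, and $\nu^2=\operatorname{Var}\pi_t\le\ell^2-1$. These facts give W1–W3. We compute $E^*f(T_n^*)$ separately on the two branches.

**(I.) The first branch.** Outside an event of probability $O(1/n)$, we can expand the functionals of Lemma 2 around the unweighted average. This gives
$$T_n^*=\sum_tx_t\hat y_t+O(n^{-3/2}\|W^*\|^2),\qquad \hat y_t=-\frac{c^T(\operatorname{av}\nabla^2l_t)^{-1}\nabla l_t}{\sqrt{V^S}},$$
with derivatives taken at $\hat\theta_n$. Here $\sum\hat y_t=0$ and $\sum\hat y_t^2=n$.

Given the data, the leading term is therefore distributed as $\sqrt n$ times a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Multiplying it by an independent factor $(\chi^2_{n-1}/n)^{1/2}$ makes it standard normal. This factor has mean $1+O(1/n)$ and variance $O(1/n)$. Taylor's formula gives
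$$E^*f(T_n^*)=\Phi(f)+O_P(1/n).$$

**(II.) The second branch.** We may ignore the event $\operatorname{av}\pi_t>1$. Let $S_j(Z)$ be the sum of $Z_t-\operatorname{av}Z_t$ over block $j$. Then
$$W^*(Z)=n^{-1/2}\sum_j\varepsilon_jS_j(Z),$$
where the $\varepsilon_j$ are bounded and i.i.d., with mean 0, variance 1 and third moment $\ell-1/\ell$.

By the ergodic theorem, Lemma 1 and (G) apply to these sums conditionally on almost every path. Their covariances converge to those in (7) and (8), with $\rho_k=(1-k/\ell)_+$. Also
$$n^{-1}\sum_jS_j(y)^3\to Ey_0^3+3\sum_{k\ge1}\rho_kE(y_0y_k^2).$$
Put $\hat s^2=n^{-1}\sum_jS_j(y)^2$. We use $\nu=\ell+O(1/\ell)$ and the geometric decay of $b_k$ and $E(y_0y_k^2)$. Lemma 2 and (8)–(10) then give
$$\sqrt n\{E^*f(T_n^*)-\Phi(f)\}=\ell\,\mathcal E(f)+O(1)+\Phi(f'')\big\{\tfrac12\sqrt n(\hat s^2-1)+\Lambda(W,\Gamma)\big\}+o_P(1).$$
The deterministic $O(1)$ term and $E|\Lambda(W,\Gamma)|$ are bounded uniformly in $\ell$.

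Let $\tilde y_t$ be the sum of the $y_s$ that precede $t$ in its block. Then
$$\sqrt n(\hat s^2-1)=W(y^2)+2n^{-1/2}\sum_ty_t\tilde y_t+o_P(1).$$
The last sum is a martingale, and $E(y_t^2\tilde y_t^2)\le C\ell$. So the first two terms on the right have $L^2$ norm $O(\sqrt\ell)$.

**(III.) The mixture.** Combine the branches with probabilities $1-1/\ell$ and $1/\ell$, and subtract the expansion in Lemma 3(i). Then $\sqrt n\{E^*f(T_n^*)-Ef(T_n)\}$ is $o_P(1)$ plus a variable of $L^1$ norm at most $C/\sqrt\ell$. Markov's inequality finishes the proof. $\square$

**Proof of Theorem 3.** We first show that Lemma 3(i) keeps its limit when the model depends on $n$, provided that its parameter tends to $\theta_0$ and its standardized innovation law converges weakly, with all moments, to that of $\eta_t$.

Couple the innovations so that they converge in every $L^p$. The ARCH recursion and A2 give convergence of $X_t^2$ in $L^1$, and hence of $d_t$ in every $L^p$. It follows that $J$ converges and that $E\mathbf Z$ converges in $C^5(\Theta)$. The regularity constants are uniform for large $n$.

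The proofs of Lemma 1, Lemma 2 and (G) therefore hold uniformly along the sequence. They use A4 only through the invertibility of $J$. The coefficients in $\mathcal E(f)$ are geometrically dominated series of moments, so they converge too.

It remains to check that the bootstrap models almost surely form such a sequence. The ergodic theorem for $\mathbf Z_t$ and step (I.) of Lemma 2 give $\hat\theta_n\to\theta_0$ a.s. The residuals equal $\eta_t(\hat\theta_n^Td_t)^{-1/2}$, and $\sup_t|\hat\theta_n^Td_t-1|\to0$. Their empirical law therefore converges weakly and with all moments, both before and after standardization. Hence $\sqrt n\{E^*f(T_n^R)-\Phi(f)\}\to\mathcal E(f)$ a.s. $\square$

**Proof of Theorem 4.**

**(a)** Suppose that $q\alpha\|\eta_0^2\|_4\le1/2$. The recursion shows that $X_t^2$ is bounded in $L^4$ and that $\|X_k^2-X_k'^2\|_4\le C2^{-k/q}$, uniformly in $\alpha$. The map $Y\mapsto Y/\theta_0^TY$ has a Lipschitz constant independent of $\alpha$.

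As $\alpha\downarrow0$, $d_t\to(1,\eta_{t-1}^2,\dots,\eta_{t-q}^2)^T$ in $L^4$, so $J$ has an invertible limit. It follows that $|b_k|\le C\lambda^k$ uniformly for small $\alpha$. It suffices to find the limit of each $b_k$.

The variables $1,z_{t-1},\dots,z_{t-q}$ form an orthonormal basis of the limiting span of $d_t$. The variable $a_t$ is the unit vector in the span for which $E(a_td_t)$ is a positive multiple of $c$. Hence, in the limit,
$$a_t=q^{-1/2}\sum_{i=1}^qz_{t-i},\qquad D_0^TD_k=1+\sum_{i=1}^qz_{-i}z_{k-i}.$$
This gives $Ey_0^3=\mu_3^2/\sqrt q$. For $k\ge1$, a product of $z$'s has mean zero if some index occurs only once. Counting the remaining products gives
$$\tfrac12E(z_0a_0a_k^2)=\frac{(q-k)_+}{q^{3/2}},\qquad E(z_0a_kD_0^TD_k)=\frac{\mathbf 1\{k\le q\}+\mathbf 1\{2k\le q\}}{\sqrt q}.$$
Subtracting gives $b_k^\circ$. The bound on $\gamma_*$ follows from $|\sum_kb_k^\circ|\ge\sqrt q$ and $|b_k^\circ|\le3/(2\sqrt q)$ for $1\le k\le q$.

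**(b)** Let $w_t$ be $-1/\sigma_t^2(\theta_0)$, standardized to mean 0 and variance 1. Then $(1,w_t)$ is an orthonormal basis of the span of $d_t$. So $D_0^TD_k=1+w_0w_k$ and $a_t=u+vw_t$ with $u^2+v^2=1$. Up to scale, $(u,v)$ is an invertible linear function of $c$.

With all sums over $k\ge1$, put
$$p_0=\sum E(z_0w_k),\quad p_1=\sum E(z_0w_0w_k),\quad p_2=\sum E(z_0w_k^2),\quad p_3=\sum E(z_0w_0w_k^2).$$
Expanding Definition 2 and using $u^2+v^2=1$ gives
$$B-b_0=-p_1u^3-p_3u^2v+\tfrac12p_2uv^2-\big(p_0+\tfrac12p_3\big)v^3 .$$

When the other innovations are held fixed, each $w_k$ is nondecreasing in $\eta_0^2$, and $w_1$ is strictly increasing. Thus $p_0>0$. The coefficients of $u^2v$ and $v^3$ therefore cannot both vanish. A nonzero binary cubic form vanishes on at most three lines. $\square$
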